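\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ber}{Ber}

\title{Approximating Causal Assumptions\\ via Context-specific Independence Relations:\\ A Characterization for Binary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context-specific independence (CSI) relations supplement a causal graph with qualitative knowledge about its mechanisms. Existing work takes the relations as given and asks what they identify. We determine which assumptions they are able to express. For binary observed variables in a fixed causal order, an assumption is a compact set of families of interventional distributions. We consider labeled DAGs with any finite number of binary hidden variables, which may appear in the contexts. We prove that such graphs approximate an assumption arbitrarily well if and only if two conditions hold: the assumption survives adding noise to the mechanisms, and no linear function has a strict local maximum on it except at a deterministic model. The graphs can be chosen to contain any compact part of the interior of the assumption exactly. Thus relations that mention no numerical probabilities can, in the limit, reproduce numerical sensitivity models together with their sharp bounds, and no finite analogue of the latent projection exists even for two observed variables.
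\end{abstract}

\section{Introduction}

A cause that matters in one situation may be irrelevant in another. Context-specific independence (CSI) is the formal expression of this idea \cite{boutilier}. For instance, if either of two mutations is enough to disable a protein, then the second mutation is irrelevant whenever the first is present. Statements of this kind are attractive as background knowledge because an expert can assert them without knowing any probabilities.

For ordinary causal graphs it is well understood what qualitative knowledge can say. When hidden state spaces are unrestricted, the hidden part of a graph can be replaced by one of finitely many summaries over the observed variables. The latent projection \cite{verma} suffices for identification \cite{shpitser}, and the marginal DAGs of Evans \cite{evans} also retain the inequality constraints. For a treatment and an outcome, a graph either excludes confounding or permits it to be arbitrarily strong. An analyst who believes that confounding is present but limited therefore leaves the graphical language and postulates a number \cite{rosenbaum,tan}.

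Tikka, Hyttinen and Karvanen \cite{tikka} showed that CSIs identify causal effects which the graph alone does not. They work with labeled DAGs (LDAGs) \cite{pensar} over binary variables, keep every hidden variable as an explicit node, and allow hidden variables in the contexts. Later algorithms treat contexts given by observed roots \cite{mokhtarian} or by arbitrary observed variables \cite{granularity}, and CSIs have been studied as one of several constraints that shrink the set of admissible models \cite{constrained}. All these methods start from a given list of relations. They leave open how far the language reaches: which assumptions, bounds and formulas can come from \emph{some} list of CSIs, and can the hidden variables be projected away?

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=latex,semithick,
  lab/.style={fill=white,font=\scriptsize,inner sep=1pt}]
\node[circle,draw] (X) at (0,0) {$X$};
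\node[circle,draw] (Y) at (5,0) {$Y$};
\node[draw] (U) at (2.5,1.2) {$U_1$};
\node[draw] (V) at (2.5,-1.2) {$U_2$};
\path (X) edge (Y)
 (U) edge node[lab] {$U_2=0$} (X)
 (V) edge node[lab] {$U_1=0$} (X)
 (U) edge node[lab] {$XU_2=*1$} (Y)
 (V) edge node[lab] {$XU_1=*1$} (Y);
\end{tikzpicture}
\caption{An LDAG with hidden $U_1,U_2$. Its labels limit confounding without removing it.}
\label{fig:intro}
\end{figure}

Fig.~\ref{fig:intro} indicates that the answer differs from the classical one. Two independent hidden factors affect the treatment only through $U_1\wedge U_2$, and the outcome only through $U_1\vee U_2$. If $P(U_i=1)=\theta_i$, these two indicators have covariance $\theta_1\theta_2(1-\theta_1)(1-\theta_2)\le 1/16$. The mechanisms are affine in the indicators with slopes in $[-1,1]$, so
\begin{equation}\label{eq:intro}
 \bigl|P(Y=1\mid x)-P(Y=1\mid\doo(x))\bigr|\le\frac{1}{16P(x)} .
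\end{equation}
For uniform $P(X,Y)$ the effect lies in $[3/8,5/8]$, whereas the assumption-free bounds \cite{manski} give $[1/4,3/4]$. Four qualitative labels have produced a numerical constant.

We characterize all assumptions that binary LDAGs can approximate arbitrarily well (Sec.~\ref{sec:main}). Two conditions, both stated without reference to graphs or hidden variables, are necessary and sufficient. Sufficiency requires a construction that stays close to the assumption for every value of its parameters (Sec.~\ref{sec:construction}). As consequences, standard sensitivity models and their sharp bounds are limits of LDAGs, and so is a continuum of instrumental variable models. In contrast, only two exact identifying formulas are possible when just a treatment and an outcome are observed (Sec.~\ref{sec:examples}). Limitations are discussed in Sec.~\ref{sec:discussion}.

\section{Preliminaries: Labeled DAGs and Their Margins}\label{sec:prelim}

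All variables are binary. The observed variables are $\mathbf W=(W_1,\dots,W_n)$. Every graph we consider has finitely many further, hidden, nodes and admits a topological order in which $W_1,\dots,W_n$ appear in this order. Hidden nodes may have parents.

In an LDAG \cite{pensar}, each edge $Z\to V$ carries a set of assignments to the other parents of $V$, called its label. Under these assignments $P(V=1\mid pa(V))$ must not depend on $Z$. A star stands for either value. The labels thus tie the rows of each probability table into classes, with one free parameter per class. An LDAG is \emph{regular} if no label contains all assignments, and \emph{maximal} if all implied label entries are recorded. As in \cite{tikka}, \emph{models} are positive, so the parameters range over an open cube $(0,1)^d$.

The \emph{profile} of a model is the vector
\[
 p=\bigl(P(\mathbf w\mid\doo(\mathbf x))\bigr)_{\mathbf X\subseteq\mathbf W,\ \mathbf x,\ \mathbf w}
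\]
of all its observational and interventional probabilities over $\mathbf W$. The \emph{margin} $\M(G)$ is the set of profiles of the models of $G$. Identifiability of an effect and its sharp bounds, from observations or from experiments on $\mathbf W$, depend on $G$ only through $\M(G)$.

A \emph{type} is a deterministic system $W_i=r_i(W_1,\dots,W_{i-1})$, $i=1,\dots,n$, as in the response functions of Balke and Pearl \cite{balke}. We identify a type with its profile and write $\T$ for the finite set of types. By the truncated factorization \cite{pearl}, the profile is affine in each parameter separately. The same formula is defined on $[0,1]^d$, where its image is the closure $\overline{\M(G)}$. At a vertex of the cube all mechanisms are deterministic, and substituting out the hidden variables gives a type. Hence every profile in $\M(G)$ is a mixture of types that lie in $\overline{\M(G)}$.

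\section{Expressible Assumptions}\label{sec:main}

An \emph{assumption} is a nonempty compact set $\A\subseteq\conv\T$. We call $\A$ \emph{expressible} if there are LDAGs $G_1,G_2,\dots$ with $d_H(\M(G_k),\A)\to0$, where $d_H$ is the Hausdorff distance. The graphs must nearly imply the assumption, and they must allow nearly everything that it allows. Our problem is the following.
\begin{description}
\item[Input:] An assumption $\A$ on $\mathbf W$.
\item[Task:] Decide whether $\A$ is expressible.
\end{description}

\subsection{Two Conditions}

Adding \emph{noise} $(\alpha_0,\alpha_1)\in[0,1]^2$ to $W_i$ means replacing each probability $\rho=P(W_i=1\mid pa(W_i))$ by $\alpha_0(1-\rho)+\alpha_1\rho$. The children of $W_i$ receive the noisy value. The new mechanism is an affine combination of the old one and the two constant ones. Therefore, when $W_i\notin\mathbf X$, the entry $P(\mathbf w\mid\doo(\mathbf x))$ becomes
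\begin{multline}\label{eq:noise}
 (\alpha_1-\alpha_0)P(\mathbf w\mid\doo(\mathbf x))
 +\alpha_0P(\mathbf w\mid\doo(\mathbf x,W_i=1))\\
 +(1-\alpha_1)P(\mathbf w\mid\doo(\mathbf x,W_i=0)),
\end{multline}
and the remaining entries do not change. Let $\N$ be the set of linear maps obtained by adding some noise to each $W_i$. It is compact, contains the identity and is closed under composition. We say that $\A$ is \emph{closed under noise} if $N\A\subseteq\A$ for all $N\in\N$. Distances are measured in the norm $\|p\|=\max_{N\in\N}|Np|$, where $|\cdot|$ is Euclidean. In this norm noise never increases a distance.

A \emph{peak} of $\A$ is a point $p\in\A\setminus\T$ for which some linear function $\ell$ satisfies $\ell(q)<\ell(p)$ for all $q\in\A\setminus\{p\}$ sufficiently close to $p$. A point strictly inside a line segment contained in $\A$ is never a peak. However, having no peak does not require $\A$ to contain such segments. It is the condition that defines saddle surfaces in geometry, from which no hyperplane cuts off a cap \cite{burago}.

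\subsection{The Characterization}

Throughout, the interior of $\A$ is taken relative to its affine hull. All proofs appear in the supplementary material after the references.

\begin{theorem}\label{thm:main}
For an assumption $\A$ on binary variables in a fixed causal order, the following are equivalent.
\begin{enumerate}
\item[(a)] $\A$ is expressible.
\item[(b)] $\A$ is closed under noise and has no peak.
\item[(c)] For every $\varepsilon>0$ and every compact subset $K$ of the interior of $\A$, there is a regular maximal LDAG $G$ with
\[
 K\subseteq\M(G)\subseteq\conv\A,\qquad d_H(\M(G),\A)\le\varepsilon,
\]
in which all hidden variables are roots and each observed variable has two free parameters.
\end{enumerate}
\end{theorem}

Necessity has a simple explanation. Noise preserves equalities between rows of a table, and a linear function can be kept from decreasing while the parameters are moved to $0$ or $1$ one at a time. The content of the theorem is that these are the only obstructions.

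Part (c) has two exact components. Every profile in $K$ comes from a positive model of $G$, and every linear equality or inequality valid on $\A$ holds in all models of $G$. When $\A$ is given by polynomial inequalities with rational coefficients, (b) is a first-order sentence over the reals. Expressibility is then decidable, although its definition places no bound on the graphs.

Approximation cannot be avoided in general, because there are countably many LDAGs and, as Sec.~\ref{sec:examples} shows, uncountably many expressible assumptions. In the convex case it is not needed.

\begin{theorem}\label{thm:convex}
A convex assumption $\A$ is expressible if and only if it is the convex hull of a set of types that is closed under negating any $r_i$ and under replacing any $r_i$ by a constant. In that case $\A=\overline{\M(G)}$ for a single LDAG $G$.
\end{theorem}

\section{A Construction for Expressing Assumptions}\label{sec:construction}

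We now outline why (b) implies (c). The difficulty is that an LDAG cannot prescribe a probability, or even tie together parameters of different nodes. Each hidden bit may have any bias, including one that makes it almost constant.

\subsection{Reduction to Samplers}

Write $\Ber(\theta)$ for the law of independent bits with means $\theta=(\theta_1,\dots,\theta_m)$. A \emph{sampler} is a map $F\colon\{0,1\}^m\to\T$. We extend it to $[0,1]^m$ by letting $F(\theta)$ be its expectation under $\Ber(\theta)$, and put
\[
 \range(F)=\{NF(\theta): N\in\N,\ \theta\in[0,1]^m\}.
\]

\begin{theorem}\label{thm:sampler}
For every sampler $F$ there is a regular maximal LDAG $G$, whose hidden variables are roots and whose observed variables have two parameters each, such that $\M(G)$ consists of the points $NF(\theta)$ with all $\theta_i$ and all noise parameters in $(0,1)$. In particular $\overline{\M(G)}=\range(F)$.
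\end{theorem}

\subsection{A Switch for Bits of Unknown Bias}

Suppose that two samplers produce profiles $p_0$ and $p_1$ from fair bits, and that we want to add the segment between $p_0$ and $p_1$. Selecting a sampler with a new random bit does too much, because it also mixes whatever the two samplers produce from unfair bits. We need a selector that can be random only when the inputs are fair or the output has been turned off.

The next theorem provides one. Its outputs are \emph{selectors} $\mathbf s$, \emph{seeds} $\mathbf z$ and \emph{gates} $\mathbf g$. A closed gate, $g_i=0$, will replace the mechanism of $W_i$ by the constant $0$.

\begin{theorem}\label{thm:switch}
For all $j,m,n\ge1$ and $\delta>0$ there are $r$ and a map from $\{0,1\}^r$ to triples $(\mathbf s,\mathbf z,\mathbf g)\in\{0,1\}^j\times\{0,1\}^m\times\{0,1\}^n$ with the following properties.
\begin{enumerate}
\item[(i)] For every input law $\Ber(\theta)$, the output is within total variation distance $\delta$ of a law with independent coordinates under which $\mathbf s$ is constant, or $\mathbf z$ is uniform, or $\mathbf g=\mathbf0$.
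\item[(ii)] There is a continuous map $\lambda\mapsto\theta(\lambda)$ on $[0,1]^j$ such that, for input $\Ber(\theta(\lambda))$, the output is within $\delta$ of the law in which $\mathbf s\sim\Ber(\lambda)$, $\mathbf z$ is independent of $\mathbf s$ and uniform, and $\mathbf g=\mathbf1$.
\end{enumerate}
\end{theorem}

For one selector, all outputs are functions of the number of ones in the input. The selector reads this count at a coarse scale and the other bits read it at successively finer scales. Near a point where a coarser bit changes, the finer bits are faded out at a logarithmic rate. This uses the classical fact that the logarithm has bounded mean oscillation \cite{john}. Unlike in randomness extraction \cite{santha}, the input is not promised to contain any entropy.

\subsection{From Segments to the Whole Assumption}

Fix an assumption $\A$ that is closed under noise, and let $O$ be its open $\varepsilon$-neighborhood. Then $O$ is also closed under noise. Call a sampler \emph{safe} if its range lies in $O$. Let $R$ be the closure of the set of points $F(\theta)$ with $F$ safe. For $\lambda\in[0,1]^j$ put $w_i(\lambda)=\lambda_i\prod_{k<i}(1-\lambda_k)$ for $1\le i\le j$, and $w_0(\lambda)=\prod_k(1-\lambda_k)$.

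\begin{theorem}\label{thm:mix}
Let $\A$ be closed under noise and let $\delta>0$.
\begin{enumerate}
\item[(i)] If $p_0,\dots,p_j\in R$ and their convex hull lies in $O$, there are a safe $F$ and a continuous map $\theta(\lambda)$ with $\|F(\theta(\lambda))-\sum_iw_i(\lambda)p_i\|\le\delta$ for all $\lambda\in[0,1]^j$.
\item[(ii)] If $F_1,\dots,F_h$ are safe, there are a safe $F$ and continuous maps $\iota_1,\dots,\iota_h$ with $\|F(\iota_i(\theta))-F_i(\theta)\|\le\delta$ for all $i$ and $\theta$.
\end{enumerate}
\end{theorem}

Adding segments repeatedly, with oscillations on separated scales, resembles the lamination constructions of convex integration \cite{muller}. Here it is unnecessary to list the segments. Part (i) makes $R$ locally convex near $\A$, and the absence of peaks is a maximum principle that can be applied to the distance from $R$.

\begin{theorem}\label{thm:fill}
If $\A$ is closed under noise and has no peak, then $\A\subseteq R$.
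\end{theorem}

Part (ii) of Theorem~\ref{thm:mix} then collects finitely many pieces in a single graph, and a fixed point argument removes the error on $K$.

\section{Consequences and Examples}\label{sec:examples}

\paragraph{Sensitivity models.}
Let $\mathbf W=(X,Y)$. Under a mixture of types, write $Y_x$ for the response of $Y$ to $x$, $\pi_i=P(X=i)$ and $a^x_i=P(Y_x=1\mid X=i)$. The profile is determined by $\pi_1$ together with
\begin{equation}\label{eq:two}
 P(X=x,Y=1)=\pi_xa^x_x,\qquad P(Y=1\mid\doo(x))=\pi_0a^x_0+\pi_1a^x_1 .
\end{equation}
A sensitivity model limits the discrepancy between $a^x_0$ and $a^x_1$. For a nonempty closed set $C\subseteq[0,1]^2$, let $\A_C$ consist of the profiles \eqref{eq:two} with $\pi_1\in[0,1]$ and $(a^x_0,a^x_1)\in C$ for both $x$. Call $C$ \emph{monotone} if, together with $(a,a')$, it contains every pair of numbers in the closed interval between $a$ and $a'$, and also $(h(a),h(a'))$ for every affine $h\colon[0,1]\to[0,1]$.

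\begin{theorem}\label{thm:sens}
$\A_C$ is expressible for every monotone $C$. This includes the sets given by any one of the following conditions, imposed also with $a$ and $a'$ exchanged, where $\Delta\ge0$ and $\Lambda,\Gamma>1$:
\[
 a-a'\le\Delta;\qquad
 a\le\Lambda a'\ \text{ and }\ 1-a\le\Lambda(1-a');\qquad
 a(1-a')\le\Gamma a'(1-a).
\]
Moreover, for each $\Gamma>1$ there is one sequence of LDAGs such that, at every positive $P(X,Y)$, the infimum and supremum of $P(Y=1\mid\doo(x))$ over the compatible models converge to
\[
 \pi_xa+(1-\pi_x)\frac{a}{a+\Gamma(1-a)}
 \quad\text{and}\quad
 \pi_xa+(1-\pi_x)\frac{\Gamma a}{\Gamma a+1-a},
\]
where $a=P(Y=1\mid x)$.
\end{theorem}

The second condition is the sensitivity model of Tan \cite{tan}. The third is the odds ratio model of Rosenbaum \cite{rosenbaum}, with $Y_x$ as the unmeasured covariate. Their assumptions are usually regarded as the quantitative alternative to a causal diagram, yet both are limits of labeled diagrams. Different values of $\Gamma$ give different limits. Hence there are infinitely many margins over two observed variables, and no finite collection of projected graphs can represent them.

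\paragraph{Assumptions that are not expressible.}
The assumption that $Y_0\le Y_1$ has no peak, since it is a convex hull of types, but negating $Y$ violates it. Conversely, consider the assumption $|\Cov(X,Y_x)|\le1/16$ for both $x$, which restates \eqref{eq:intro}. It is closed under noise, but it has a peak. To see this, put $e=P(Y_0\ne X)+P(Y_1\ne X)$, a linear function of the profile, and note that $\Cov(X,Y_x)\ge\pi_0\pi_1-e$. Take the profile with $e=0$ and $\pi_1=\pi^*<1/2$, where $\pi^*(1-\pi^*)=1/16$. Nearby admissible profiles satisfy $\pi_1-\pi^*\le2e$, so $\pi_1-3e$ has a strict local maximum there. Labels can therefore imply \eqref{eq:intro}, but they cannot express it without saying more.

\paragraph{Identifying formulas.}
Although the possible bounds are so varied, exact identification from two variables is rigid.

\begin{theorem}\label{thm:rigid}
Let $G$ be an LDAG with $\mathbf W=(X,Y)$ and any hidden structure. If $P(Y\mid\doo(X))$ is identifiable from $P(X,Y)$, then it equals $P(Y\mid X)$ in all models of $G$, or it equals $P(Y)$ in all of them.
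\end{theorem}

With a third variable, a continuum of formulas becomes available in the limit. Let $\mathbf W=(Z,X,Y)$ and $c\in\mathbb R$. Let $\A_c$ consist of the profiles of those mixtures of types in which $Y$ does not respond to $Z$, the value of $Z$ is independent of the pair of response functions of $X$ and $Y$, and
\[
 P(Y_1=1\mid T)-c\,P(Y_0=1\mid T)
\]
does not depend on the response function $T$ of $X$. The case $c=1$ is additive homogeneity, which leads to the Wald ratio \cite{wang}. Put $q_z=P(X=1\mid z)$ and $b_z=P(X=1,Y=1\mid z)+c\,P(X=0,Y=1\mid z)$.

\begin{theorem}\label{thm:iv}
For every real $c$ the assumption $\A_c$ is expressible. Whenever $0<P(Z=1)<1$ and $q_0\ne q_1$, it implies
\begin{equation}\label{eq:iv}
 P(Y=1\mid\doo(X=1))=\frac{(1-q_0)b_1-(1-q_1)b_0}{q_1-q_0}.
\end{equation}
Consequently, for all $\beta,\delta>0$ there is an LDAG whose margin is within $\delta$ of $\A_c$, and in which \eqref{eq:iv} errs by at most $\delta$ for every model with $P(Z=0),P(Z=1),|q_1-q_0|\ge\beta$.
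\end{theorem}

\section{Discussion and Conclusion}\label{sec:discussion}

We have characterized, up to arbitrarily small error, what CSI relations with hidden variables can assert about a binary causal system. For a proposed assumption, the search over all graphs and labelings reduces to checking noise and peaks. The result also shows that a CSI with a hidden context deserves the same scrutiny as a numerical assumption, since a collection of such relations can amount to one.

The theorem has three limitations. First, our construction uses a very large number of hidden variables, and we do not know how many are needed for a given accuracy. Second, we do not characterize the margins of individual LDAGs beyond the convex case. Nonlinear equalities, and the identification results that rest on them, are in general reproduced only approximately, as in Theorem~\ref{thm:iv}. Third, Eq.~\eqref{eq:noise} is special to binary observed variables. With more states, permuting the output of a mechanism is no longer an affine combination of interventions, so an extension would call for a richer notion of profile.

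\begin{thebibliography}{99}\small
\bibitem{balke} A.~Balke and J.~Pearl. Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association}, 92:1171--1176, 1997.
\bibitem{boutilier} C.~Boutilier, N.~Friedman, M.~Goldszmidt, and D.~Koller. Context-specific independence in Bayesian networks. In \emph{UAI}, pages 115--123, 1996.
\bibitem{burago} Yu.~D. Burago and S.~Z. Shefel'. The geometry of surfaces in Euclidean spaces. In \emph{Geometry III}. Springer, 1992.
\bibitem{constrained} Y.~Chen and A.~Darwiche. Constrained identifiability of causal effects. arXiv:2412.02869, 2024.
\bibitem{granularity} Y.~Chen and A.~Darwiche. On the granularity of causal effect identifiability. arXiv:2510.16703, 2025.
\bibitem{evans} R.~J. Evans. Graphs for margins of Bayesian networks. \emph{Scandinavian Journal of Statistics}, 43:625--648, 2016.
\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.
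\bibitem{john} F.~John and L.~Nirenberg. On functions of bounded mean oscillation. \emph{Communications on Pure and Applied Mathematics}, 14:415--426, 1961.
\bibitem{manski} C.~F. Manski. Nonparametric bounds on treatment effects. \emph{American Economic Review}, 80:319--323, 1990.
\bibitem{mokhtarian} E.~Mokhtarian, F.~Jamshidi, J.~Etesami, and N.~Kiyavash. Causal effect identification with context-specific independence relations of control variables. In \emph{AISTATS}, 2022.
\bibitem{muller} S.~M\"uller and V.~\v{S}ver\'ak. Convex integration for Lipschitz mappings and counterexamples to regularity. \emph{Annals of Mathematics}, 157:715--742, 2003.
\bibitem{pearl} J.~Pearl. \emph{Causality}. Cambridge University Press, second edition, 2009.
\bibitem{pensar} J.~Pensar, H.~Nyman, T.~Koski, and J.~Corander. Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. \emph{Data Mining and Knowledge Discovery}, 29:503--533, 2015.
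\bibitem{rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{rosenbaum} P.~R. Rosenbaum. \emph{Observational Studies}. Springer, second edition, 2002.
\bibitem{santha} M.~Santha and U.~V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{Journal of Computer and System Sciences}, 33:75--87, 1986.
\bibitem{shpitser} I.~Shpitser and J.~Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In \emph{AAAI}, pages 1219--1226, 2006.
\bibitem{tan} Z.~Tan. A distributional approach for causal inference using propensity scores. \emph{Journal of the American Statistical Association}, 101:1619--1637, 2006.
\bibitem{tikka} S.~Tikka, A.~Hyttinen, and J.~Karvanen. Identifying causal effects via context-specific independence relations. In \emph{NeurIPS}, 2019. arXiv:2009.09768.
\bibitem{verma} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. In \emph{UAI}, 1990.
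\bibitem{wang} L.~Wang and E.~Tchetgen Tchetgen. Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{Journal of the Royal Statistical Society, Series B}, 80:531--550, 2018.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

We prove Theorems~\ref{thm:sampler}--\ref{thm:fill} first and derive the others from them. The type with all $r_i\equiv0$ is denoted by $o$. It lies in the range of every sampler and in every assumption that is closed under noise. Closing gate $i$ independently with probability $1-t_i$ is the same as adding noise $(0,t_i)$ to $W_i$.

\section{Proofs for the Construction}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
Take hidden roots $U_1,\dots,U_m$, and two more hidden roots $A_i,B_i$ for each $W_i$. Writing $F(\mathbf u)=(r_1^{\mathbf u},\dots,r_n^{\mathbf u})$, define
\[
 f_i=\begin{cases}B_i&\text{if }A_i=1,\\ r_i^{\mathbf U}(W_1,\dots,W_{i-1})&\text{if }A_i=0.\end{cases}
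\]
The parents of $W_i$ are the arguments on which $f_i$ depends. Label each incoming edge with all assignments under which changing that parent leaves $f_i$ unchanged. This LDAG is regular by the choice of parents. It is maximal because $f_i$ satisfies every consequence of the labels.

From any assignment with $f_i=v$ we can set $B_i=v$, then $A_i=1$, and then change the other parents one at a time, without altering $f_i$. So the table of $W_i$ has exactly two classes, the level sets of $f_i$. Call their parameters $\rho_0,\rho_1$, and let $a,b$ be the means of $A_i,B_i$. Given $\mathbf U=\mathbf u$, summing out $A_i,B_i$ leaves the mechanism $r_i^{\mathbf u}$ with noise
\[
 \alpha_v=(1-a)\rho_v+a\bigl((1-b)\rho_0+b\rho_1\bigr)\in(0,1),\qquad v=0,1.
\]
Every pair in $(0,1)^2$ arises by taking $b=1/2$ and $a$ small, and solving for $\rho_0,\rho_1$. Averaging over $\mathbf U\sim\Ber(\theta)$ gives the profile $NF(\theta)$.
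\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
It suffices to treat $j=1$. For larger $j$, take $j$ copies with error $\delta/j$ on disjoint inputs. Keep all selectors, add the seed vectors modulo two, and multiply the gate vectors coordinatewise. These operations preserve independence of coordinates. If one copy has uniform seeds then so does the result, and likewise for closed gates. Both properties follow.

We first replace the input by a Gaussian variable. Below, $\gamma$ denotes a Gaussian law on $\mathbb R$ with arbitrary mean $\mu$ and standard deviation $\sigma>0$. Fix $0<\eta<1/4$. Constants in $O(\eta)$ depend only on $m$ and $n$. Step functions are right-continuous and have finitely many jumps.

\emph{Step 1: functions of small oscillation.} Define
\[
 \osc(h)=\sup_\gamma\inf_{c\in\mathbb R}\int|h-c|\,d\gamma .
\]
This quantity is subadditive and invariant under translations. Composing $h$ with an $L$-Lipschitz function multiplies it by at most $L$. For functions with values in $[0,1]$ we have $\osc(hh')\le\osc(h)+\osc(h')$. Also $\int|h-\int h\,d\gamma|\,d\gamma\le2\osc(h)$.

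We have $\osc(\log|x|)<\infty$. Indeed, scaling changes $\log|x|$ by a constant, so we may take $x=\mu+\xi$ with $\xi$ standard normal. Put $Q=|x|/(1+|\mu|)$. Markov's inequality gives $P(Q>e^v)\le e^{-v}$. On the interval $|x|\le(1+|\mu|)/4$ the density of $x$ is at most $C_0/(1+|\mu|)$, for an absolute constant $C_0$. Hence $P(Q<e^{-v})\le2C_0e^{-v}$ for $v\ge\log4$, and $E|\log Q|$ is bounded uniformly in $\mu$.

For a finite set $B$, the function
\begin{equation}\label{eq:cutoff}
 \psi(x)=\min\Bigl\{1,\ \frac1L\sum_{b\in B}\max\{0,-\log|x-b|\}\Bigr\}
\end{equation}
is continuous, has compact support and equals $1$ near $B$. By the above, $\osc(\psi)\to0$ as $L\to\infty$. Also $\int\psi\,dx\le2|B|/L$.

\emph{Step 2: the intended biases.} Let $s(x)=1$ for $x\ge0$ and $s(x)=0$ otherwise. Call $\gamma$ \emph{balanced} if $\eta<\gamma(s=1)<1-\eta$. For $\lambda\in[2\eta,1-2\eta]$ let $\gamma_\lambda$ be the Gaussian law with $\sigma=1$ and $\gamma_\lambda(s=1)=\lambda$. Put
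\[
 \kappa(x)=\max\bigl\{0,\ 1-\bigl|\log|x|\bigr|/L_0\bigr\},\qquad\kappa(0)=0,
\]
with $L_0$ so large that $\osc(\kappa)\le\eta$ and $\int\kappa\,d\gamma_\lambda\ge1-\eta$ for all these $\lambda$. The function $\kappa$ is continuous, has compact support and vanishes near $0$. Balanced laws have bounded $|\mu|/\sigma$. So there is $\sigma_1>0$ such that $\int\kappa\,d\gamma\le\eta$ for every balanced $\gamma$ with $\sigma<\sigma_1$.

For $c\in[0,1]$ define $h_i(c)=\min\{c,1/2\}$ for the seeds, $1\le i\le m$, and $h_i(c)=\max\{0,2c-1\}$ for the gates, $m<i\le m+n$. For every $c$, either all seed values are $1/2$ or all gate values are $0$. Each $h_i$ is $2$-Lipschitz and satisfies $h_i(c)\le c$.

\emph{Step 3: adding one bit.} We construct step functions $d_1,\dots,d_{m+n}$ with values in $\{0,1\}$. Suppose that $\phi=(s,d_1,\dots,d_{i-1})$ has been constructed, and let $B$ be its set of jumps. Choose $\psi$ in \eqref{eq:cutoff} with $\osc(\psi)\le\eta$ and $\int\psi\,dx\le\eta\sigma_1$. Put $t=(1-\psi)\,h_i(\kappa)$, so that $\osc(t)\le3\eta$.

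For balanced $\gamma$ we have $\int\psi\kappa\,d\gamma\le\eta$. This follows from the choice of $\sigma_1$ if $\sigma<\sigma_1$, and from the bound $1/\sigma_1$ on the density otherwise. Therefore
\begin{equation}\label{eq:bias}
 \Bigl|\int t\,d\gamma-h_i\Bigl(\int\kappa\,d\gamma\Bigr)\Bigr|\le5\eta\qquad\text{for balanced }\gamma .
\end{equation}

Choose $\rho>0$ such that $t$ vanishes within distance $3\rho$ of $B$. Choose $\sigma_0>0$ such that $\gamma([\mu-\rho,\mu+\rho])\ge1-\eta$ whenever $\sigma<\sigma_0$. Divide the line into cells of equal length $\zeta\le\min\{\rho,\ \eta\sigma_0/(|B|+1)\}$. In each cell let $d_i=1$ on an initial interval whose length is the integral of $t$ over the cell, and $d_i=0$ on the rest. This is a step function because $t$ has compact support.

For every interval $I$ we have $|\int_I(d_i-t)\,dx|\le2\zeta$. The superlevel sets of a Gaussian density are intervals, so integrating over the levels gives $|\int_I(d_i-t)\,d\gamma|\le\zeta/\sigma$. We claim that every $\gamma$ satisfies at least one of the following:
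\begin{enumerate}
\item[(A)] $\phi$ is constant outside a set of $\gamma$-measure at most $\eta$;
\item[(B)] $\sum_v\bigl|\int_{\{\phi=v\}}(d_i-t)\,d\gamma\bigr|\le\eta$, where $v$ runs over the values of $\phi$.
\end{enumerate}
If $\sigma\ge\sigma_0$, summing over the $|B|+1$ pieces of $\phi$ gives (B). If $\sigma<\sigma_0$ and $[\mu-\rho,\mu+\rho]$ misses $B$, then (A) holds. If $\sigma<\sigma_0$ and this interval meets $B$, then $d_i=t=0$ on it and (B) holds.

In case (B), the bound on $\osc(t)$ yields
\[
 \sum_v\Bigl|\gamma(\phi=v,\,d_i=1)-\gamma(\phi=v)\int t\,d\gamma\Bigr|\le7\eta .
\]
In both cases, then, the law of $(\phi,d_i)$ is within $O(\eta)$ of the product of the laws of $\phi$ and $d_i$. A balanced $\gamma$ cannot satisfy (A), because $s$ is a coordinate of $\phi$. For such $\gamma$, (B) and \eqref{eq:bias} give $\gamma(d_i=1)=h_i(\int\kappa\,d\gamma)+O(\eta)$.

Let $\Phi=(s,d_1,\dots,d_{m+n})$. By induction, its law under every $\gamma$ is within $O(\eta)$ of the product of the laws of its coordinates. If $\gamma$ is not balanced, $s$ is within $\eta$ of a constant. If $\gamma$ is balanced, the other biases are within $O(\eta)$ of $h_i(c)$ for a common $c$. This is (i) for Gaussian inputs. For $\gamma_\lambda$ we have $c\ge1-\eta$, which gives (ii) once $\lambda$ is truncated to $[2\eta,1-2\eta]$.

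\emph{Step 4: returning to bits.} Keep $\Phi$ fixed, and map $(U_1,\dots,U_r)$ to $\Phi(x)$ with $x=(2\sum_kU_k-r)/\sqrt r$. Let $v^2=\sum_k\theta_k(1-\theta_k)$.

Suppose that $v\ge r^{1/4}$. The Berry--Esseen theorem for independent summands \cite[Sec.~XVI.5]{feller} bounds the difference between the distribution function of $x$ and that of the Gaussian with the same mean and variance by an absolute constant times
$v^{-3}\sum_kE|U_k-\theta_k|^3\le1/v$.
Since $\Phi$ has finitely many pieces, the two laws of $\Phi$ are close.

Suppose that $v<r^{1/4}$. Then $x$ has standard deviation below $2r^{-1/4}$. By Chebyshev's inequality it lies in two adjacent pieces of $\Phi$ with probability tending to one. Every division of the mass between two adjacent pieces is approximated by a narrow Gaussian near their common endpoint.

Thus for large $r$, uniformly in $\theta$, the law of $\Phi(x)$ is within $\eta$ of its law under some $\gamma$. This proves (i). For (ii), let all $\theta_k$ equal $1/2+\mu/(2\sqrt r)$, where $\mu$ is the mean of $\gamma_\lambda$. This choice is continuous in $\lambda$, and $x$ has mean $\mu$ and variance $1-\mu^2/r$. The same theorem gives convergence to $\gamma_\lambda$, uniformly in $\lambda$. Taking $\eta$ small enough at the outset completes the proof.
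\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
(i) By the definition of $R$, each $p_i$ is arbitrarily close to some $F_i(\theta)$ with $F_i$ safe and all coordinates of $\theta$ dyadic rationals. Replace each input of $F_i$ by a Boolean function of its own block of new bits, chosen to have the required mean when these bits are fair. Disjoint blocks are independent for all biases, so the range does not grow. After adding unused inputs, we may assume that all $F_i$ have $m$ inputs, that $p_i'=F_i(\frac12,\dots,\frac12)$ is within $\delta/2$ of $p_i$, and that $D=\conv\{p_0',\dots,p_j'\}\subseteq O$.

Define $F$ as follows. Compute $(\mathbf s,\mathbf z,\mathbf g)$ by Theorem~\ref{thm:switch}, with an error $\delta'$ to be chosen. Let $i$ be the first index with $s_i=1$, or $0$ if there is none. Output the type $F_i(\mathbf z)$, with $r_k$ replaced by $0$ whenever $g_k=0$.

If the coordinates of $(\mathbf s,\mathbf z,\mathbf g)$ were exactly independent, the expected output would be $N\sum_iw_i(\lambda)F_i(\theta')$. Here $\lambda$ and $\theta'$ are the means of $\mathbf s$ and $\mathbf z$, and $N\in\N$ is determined by the gates. Under the three alternatives of Theorem~\ref{thm:switch}(i), this point lies in some $\range(F_i)$, lies in $\N D$, or equals $o$, respectively. So it lies in
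\[
 S=\N D\cup\bigcup_i\range(F_i),
\]
a compact subset of $O$ that is closed under noise. Every $F(\theta)$ is within $\delta'\operatorname{diam}(\T)$ of $S$. Noise does not increase distances, so the same is true of all of $\range(F)$. Hence $F$ is safe for small $\delta'$. Theorem~\ref{thm:switch}(ii) supplies the required map $\theta(\lambda)$.

(ii) Assume that all $F_i$ have the same inputs. Form a list of samplers $H_1,\dots,H_l$ as follows. Start with $F_1$ and close its gates one at a time until the constant sampler $o$ is reached. Open the gates of $F_2$ one at a time, close them again, and continue up to $F_h$. Every mixture of $H_k(\theta)$ and $H_{k+1}(\theta)$ lies in the range of some $F_i$.

Divide $[0,1]$ into $l$ equal intervals and add $r$ new input bits. Let $F$ apply $H_k$ to the old inputs when the average of the new bits lies in the $k$th interval. This average has variance at most $1/(4r)$ for all biases. By Chebyshev's inequality, $k$ therefore takes one of two consecutive values with probability at least $1-l^2/r$. As in (i), $F$ is safe for large $r$. To define $\iota_i$, keep $\theta$ and set all new biases to the midpoint of an interval with $H_k=F_i$.
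\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fill}]
Let $q\in\A$. The open ball $B(q,\varepsilon)$ lies in $O$, so $R\cap B(q,\varepsilon)$ is convex by Theorem~\ref{thm:mix}(i) with $j=1$. If $\dist(q,R)<\varepsilon/4$, every point of $B(q,\varepsilon/4)$ has a nearest point of $R$ inside $B(q,\varepsilon)$. In that case $\dist(\cdot,R)$ is convex on $B(q,\varepsilon/4)$.

Let $N_t$ add noise $(0,t)$ to every variable, and put
\[
 e(t)=\max_{p\in\A}\dist(N_tp,R),\qquad 0\le t\le1 .
\]
For a type $r\in\A$, the sampler that applies $n$ gate bits to $r$ has range $\N r\subseteq\A$. Hence $N_tr\in R$ for all $t$. The function $e$ is continuous, and $e(0)=0$ because $N_0\A=\{o\}$. We show that $e$ takes no value in $(0,\varepsilon/4)$. It then follows that $e(1)=0$, which is the claim.

Suppose that $0<e(t)<\varepsilon/4$. Since $N_t\A\subseteq\A$, the function $f(p)=\dist(N_tp,R)$ is convex in a neighborhood of each point of $\A$. It vanishes at the types in $\A$ and is positive somewhere on $\A$. For small $\eta>0$, the function $f_\eta(p)=f(p)+\eta|p|^2$ therefore attains its maximum over $\A$ at a point $p^*\notin\T$. Near $p^*$ it is strictly convex, so a subgradient $\ell$ at $p^*$ satisfies
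\[
 \ell(q)-\ell(p^*)<f_\eta(q)-f_\eta(p^*)\le0
\]
for all $q\in\A\setminus\{p^*\}$ close to $p^*$. Thus $p^*$ is a peak, a contradiction.
\end{proof}

\section{Proofs for the Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (c) implies (a).

\emph{(a) implies (b).} Noise preserves the label equalities, so each $\overline{\M(G_k)}$ is closed under noise. The same then holds for the limit $\A$.

Suppose that $p$ is a peak for $\ell$. Choose a closed ball around $p$ that contains no type, and in which $p$ is the only point of $\A$ with $\ell\ge\ell(p)$. Take $p_k\in\M(G_k)$ with $p_k\to p$. The profile is affine in each parameter, so we can move the parameters of $p_k$ one at a time to $0$ or $1$ without decreasing $\ell$. This traces a path in $\overline{\M(G_k)}$ from $p_k$ to a type. For large $k$ the path crosses the boundary of the ball at a point $q_k$ with $\ell(q_k)\ge\ell(p_k)$. A limit point $q$ of the $q_k$ lies in $\A$ and on the boundary of the ball, and $\ell(q)\ge\ell(p)$. This contradicts the choice of the ball.

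\emph{(b) implies (c).} Decrease $\varepsilon$ so that every type in $O$ belongs to $\A$. A safe sampler then outputs only types in $\A$. Its range lies in $\conv\A$, and in particular in the affine hull $E$ of $\A$.

Cover $K$ by finitely many balls in $E$, with centers $q_a$ and radii $\rho_a$, such that the closed ball $B_a$ with center $q_a$ and radius $2\rho_a$ lies in the interior of a full-dimensional simplex contained in $\A$. Choose also a finite $\varepsilon/2$-net of $\A$. By Theorem~\ref{thm:fill}, the vertices of the simplices and the points of the net lie in $R$. Let $\delta>0$ satisfy $3\delta\le\varepsilon/2$ and $3\delta\le\rho_a$ for all $a$.

On $B_a$ the barycentric coordinates $w_0,\dots,w_j$ are positive. They equal $w_i(\lambda)$ for the continuous choice $\lambda_i=w_i/(1-w_1-\dots-w_{i-1})$. Apply Theorem~\ref{thm:mix}(i) to each simplex, and choose for each point of the net a safe sampler that comes within $\delta$ of it. Combine all these samplers by Theorem~\ref{thm:mix}(ii). We obtain a single safe $F$ that comes within $2\delta$ of every point of the net, and continuous maps $\theta_a$ on $B_a$ with $\|F(\theta_a(p))-p\|\le2\delta$.

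Let $G$ be the LDAG of Theorem~\ref{thm:sampler}. Contract the parameter cube slightly towards its center, and add a fixed noise close to the identity with parameters in $(0,1)$. By uniform continuity this moves every $F(\theta)$ by at most $\delta$, continuously in $\theta$, to a point of $\M(G)$. Every point of $\A$ is thus within $\varepsilon$ of $\M(G)$. Since $\M(G)\subseteq O$, the Hausdorff bound follows.

We have also obtained continuous maps $h_a\colon B_a\to\M(G)\subseteq E$ with $\|h_a(p)-p\|\le\rho_a$. Given $q\in K$, choose $a$ with $\|q-q_a\|\le\rho_a$. The map $p\mapsto q+p-h_a(p)$ sends $B_a$ into itself, so it has a fixed point $p$ by Brouwer's theorem. Then $q=h_a(p)\in\M(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
If $\A$ is expressible, it has no peak, so all its exposed points are types. A compact convex set is the closed convex hull of its exposed points \cite[Thm.~18.7]{rockafellar}. Hence $\A=\conv(\A\cap\T)$. Negation and replacement by a constant are the noises $(1,0)$, $(0,0)$ and $(1,1)$, so they preserve $\A\cap\T$.

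Conversely, let $\A$ be the convex hull of a set of types with these closure properties. Each $N\in\N$ is a convex combination of maps whose noise parameters all lie in $\{0,1\}$, so $\A$ is closed under noise. Number the types $0,\dots,j$. Let $F$ output type $i$ if the first of its $j$ inputs that equals $1$ is the $i$th, and type $0$ if there is none. The weights $w_i(\theta)$ run over all probability vectors, so $\range(F)=\A$. Now apply Theorem~\ref{thm:sampler}.
\end{proof}

\section{Proofs for the Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
The set $\A_C$ is a continuous image of a compact set. Noise on $X$ replaces each $a^x_i$ by a convex combination of $a^x_0$ and $a^x_1$. Noise on $Y$ applies one affine map to all the $a^x_i$. So $\A_C$ is closed under noise.

If $0<\pi_1<1$, varying $\pi_1$ gives a segment in $\A_C$ with the given profile strictly inside it. If $\pi_i=1$, the profile depends only on $(a^0_i,a^1_i)$. This pair may be any point of $[0,1]^2$, because $C$ contains the diagonal. These profiles form a square whose corners are types. Hence there is no peak, and Theorem~\ref{thm:main} applies.

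Each of the three listed conditions is preserved when the interval between $a$ and $a'$ shrinks. A constant map $h$ gives a point on the diagonal, and any other affine $h$ has slope at most one in absolute value. For $a,a'\in(0,1)$, the new ratios $h(a)/h(a')$ and $(1-h(a))/(1-h(a'))$ lie between $a/a'$ and $(1-a)/(1-a')$. This preserves the last two conditions. Their only solutions on the boundary of the square are $(0,0)$ and $(1,1)$. All three sets are therefore monotone.

Now let $\A$ be the odds ratio model and $E$ its affine hull. Take $G_k$ from Theorem~\ref{thm:main}(c) with $\varepsilon=1/k$ and $K=\{p\in\A:\dist(p,E\setminus\A)\ge1/k\}$. Fix a positive $P(X,Y)$. In $\A$, the compatible values of $a^x_{1-x}$ form the interval with endpoints $a/(a+\Gamma(1-a))$ and $\Gamma a/(\Gamma a+1-a)$. By \eqref{eq:two}, these endpoints give the stated bounds. If both $a^0_1$ and $a^1_0$ lie strictly inside their intervals, the profile is interior to $\A$, so it belongs to $\M(G_k)$ for all large $k$. Conversely, every limit point of compatible profiles $p_k\in\M(G_k)$ is a compatible profile in $\A$. The two facts give the convergence.
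\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Write $\tau_x=P(Y=1\mid\doo(x))$. Suppose first that $\tau_0=\tau_1$ in every model. Then $Y$ ignores $X$ in every type in $\overline{\M(G)}$. Each profile is a mixture of these types, so $P(Y\mid\doo(X))=P(Y)$.

Otherwise fix a model with effects $\tau_0^*\ne\tau_1^*$. Take any second model, with $\pi=P(X=1)$, $a_x=P(Y=1\mid x)$ and effects $\tau_x$. Add to its outcome the noise $h(\rho)=\frac12+t(\rho-\frac12)$, with $0<t<1$. In the first model, add noise $(\pi,\pi)$ to $X$, which randomizes it. Also add to $Y$ the affine map that sends $\tau_x^*$ to $h(a_x)$ for both $x$. For small $t$ this map sends $[0,1]$ into $(0,1)$, so it is a valid noise.

We now have two positive models of $G$, both with $P(X=1)=\pi$ and $P(Y=1\mid x)=h(a_x)$. Their effects are $h(a_x)$ and $h(\tau_x)$. Identifiability forces $\tau_x=a_x$.
\end{proof}

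\begin{proof}[Proof of Theorem~\ref{thm:iv}]
The set $\A_c$ is parametrized by the law of $Z$, the law of $T$, and numbers $a^x_T=P(Y_x=1\mid T)\in[0,1]$ such that $k=a^1_T-ca^0_T$ does not depend on $T$. It is therefore compact. Noise on $Z$ changes only the law of $Z$. Noise on $X$ replaces the pairs $(a^0_T,a^1_T)$ by convex combinations of such pairs. Noise on $Y$ applies one affine map to all $a^x_T$. Each operation preserves the constraint.

If $Z$ or $T$ is not constant, shifting mass between two of its possible values gives a segment in $\A_c$ with the profile strictly inside it. If both are constant, the profile lies in a square in $\A_c$ whose corners are types. So there is no peak, and $\A_c$ is expressible by Theorem~\ref{thm:main}.

On $\A_c$ we have
\[
 b_z=E\bigl[T(z)a^1_T+(1-T(z))\,c\,a^0_T\bigr]=P(Y=1\mid\doo(X=1))-k(1-q_z).
\]
Eliminating $k$ between $z=0$ and $z=1$ gives \eqref{eq:iv}. The difference between the two sides of \eqref{eq:iv} is uniformly continuous on the profiles with $P(Z=0),P(Z=1),|q_1-q_0|\ge\beta/2$, and it vanishes on those that lie in $\A_c$. Any LDAG whose margin is sufficiently close to $\A_c$ therefore has the stated property.
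\end{proof}

\end{document}
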